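# The Price of Inferring State-Action Optimality under Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Treating reinforcement learning (RL) as Bayesian inference leads to $\mathbb P_{\Gamma^\star}$, the posterior probability that the optimal policy visits each state-action pair. When the dynamics are known, acting according to this quantity explores as well as Thompson sampling. We determine what happens when they are unknown and the state space is large. Over priors with small entropy and coverability, the worst-case Bayes regret of exact inference in $N$ episodes of horizon $L$ is $e^{(1+o(1))\sqrt{L/2}}\sqrt N$, up to a logarithmic factor in $N$. The regret of Thompson sampling on the same priors is polynomial in $L$. No other use of $\mathbb P_{\Gamma^\star}$ avoids a superpolynomial loss: in block MDPs with five latent states per layer, every algorithm that sees the posterior only through $\mathbb P_{\Gamma^\star}$ can suffer linear regret for $2^{(1-o(1))\sqrt{2L}}$ episodes. We then give two ways to recover polynomial regret. One infers the optimal trajectory jointly. The other is a concave variational problem whose guarantee holds for correlated priors and does not depend on the number of states.

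## 1 Introduction

The 'RL as inference' programme aims to replace the design of exploration strategies by a prediction problem: infer what an optimal agent would do, and act accordingly [10]. Its original formulation leaves out epistemic uncertainty and can take exponential time on simple problems [11]. Tarbouriech, Lattimore and O'Donoghue [16] gave it a Bayesian foundation. They defined the event that a state-action pair lies on the optimal trajectory, and proposed its posterior probability $\mathbb P_{\Gamma^\star}$ as the one quantity needed for both inference and control.

They proved that the policy derived from $\mathbb P_{\Gamma^\star}$ explores efficiently when the dynamics are known. For unknown dynamics they analyzed a variational surrogate, VAPOR, under independent priors, with a bound that grows with the number of states. This leaves open whether the principle itself is sound in the setting that motivates it, where the dynamics must be learned and states are rarely seen twice.

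We answer this question. **The price of summarizing the posterior by $\mathbb P_{\Gamma^\star}$ is exponential in the square root of the horizon.**

- We prove upper and lower bounds on the regret of exact inference with the same leading exponent, $\sqrt{L/2}$ (Section 3.2).
- We show that no algorithm can turn exact knowledge of $\mathbb P_{\Gamma^\star}$ into polynomial regret, even in block MDPs (Section 3.3).
- We show that the joint law of the optimal trajectory does suffice. The loss therefore comes from keeping only its marginals (Section 3.4).
- We identify a state-action quantity that equals $\mathbb P_{\Gamma^\star}$ for known dynamics and remains efficient for unknown dynamics. We derive a concave variational problem from it (Section 4).

All proofs are in Appendix B.

## 2 Preliminaries

We consider layered MDPs with disjoint finite state sets $\mathcal S_1,\dots,\mathcal S_{L+1}$, a finite action set $\mathcal A$ and a known initial distribution $\rho$. Let $\mathcal X_l=\mathcal S_l\times\mathcal A$. A model $M$ assigns to each $x\in\mathcal X_l$, $l\le L$, a law $P^M_x$ of the *outcome* $o=(R,s')$. Here $s'\in\mathcal S_{l+1}$ and the reward $R$ lies in a finite subset of $[0,1]$.

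For a policy $\pi$, we write $\mathbb P^{M,\pi}$ for the law of its trajectory and $V^M(\pi)$ for its expected return. Let $\pi^M$ be a deterministic optimal Markov policy, with ties broken by a fixed rule, and let $V^\star=V^M(\pi^M)$.

**Occupancy measures.** Let $\lambda^{M,\pi}(x)$ be the probability that $\pi$ visits $x$ in $M$, and let $\Lambda(M)$ be the polytope of these vectors. For any function $f$ of state-action pairs we write $f(s)=\sum_af(s,a)$. If $f\ge0$, the policy *induced* by $f$ is $\pi(a\mid s)=f(s,a)/f(s)$, and is arbitrary where $f(s)=0$. The policy induced by $\lambda\in\Lambda(M)$ has occupancy measure $\lambda$ in $M$ [14].

**Bayesian RL.** The true model is drawn from a finitely supported prior $\phi$ with entropy $\mathcal H(\phi)$. No independence across states, actions or layers is assumed. We write $\phi^t$ for the posterior before episode $t$. The Bayes regret of an algorithm that plays $\pi^1,\dots,\pi^N$ is
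$$\mathrm{BR}_\phi(\mathrm{alg},N)=\mathbb E\sum_{t=1}^N\big(V^\star-V^M(\pi^t)\big).$$

**Coverability.** We measure the difficulty of exploration by the coverability of Xie et al. [17], in its cumulative reachability form. Let $c^M(x)=\max_\pi\lambda^{M,\pi}(x)$.

**Assumption 1.** Every $M$ in the support of $\phi$ satisfies $\sum_{x\in\mathcal X_l}c^M(x)\le C$ for all $l\le L$.

In a *block MDP* [2], each state is emitted by a unique latent state, and the dynamics depend only on the latent state. With $Z$ latent states per layer, Assumption 1 holds with $C=Z|\mathcal A|$, however many states there are.

### 2.1 Previous Approach to 'RL as Inference'

In [16], $\Gamma^\star(x)$ is the event that a rollout of the optimal policy visits $x$. Its probability under beliefs $\phi$ is
$$\mathbb P_{\Gamma^\star}(x)=\mathbb E_{M\sim\phi}\,\lambda^{M,\pi^M}(x).\tag{1}$$
*Exact inference*, denoted $\mathrm{alg}_{\Gamma^\star}$, plays in episode $t$ the policy induced by (1) under $\phi^t$. It takes each action with the probability that it is optimal, given that the optimal policy reaches the current state.

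With known dynamics, this policy has the same occupancy measure as Thompson sampling (TS) [13], which draws $M\sim\phi^t$ and plays $\pi^M$. With unknown dynamics, (1) averages flows from different models, and it need not be the occupancy measure of any policy in the true one. The regret bound for exact inference in [16, Corollary 1] does not cover this case.

## 3 Exact Inference with Unknown Dynamics

### 3.1 Instructive Example

We first describe the mechanism informally. Consider a corridor whose states carry labels from a very large set. Action $0$ moves forward and action $1$ ends the episode, except at one unknown label $b^\star$, where the roles are reversed. The optimal policy enters the corridor by two routes. With probability $m$ it arrives at a random label. With probability $m$ it arrives through a transition that always leads to $b^\star$.

Averaging over the unknown $b^\star$ spreads the second flow evenly over all labels. Exact inference therefore plays each action with probability about $1/2$ everywhere, although an agent that came by the first route is almost never at $b^\star$. That agent crosses $j$ layers with probability about $2^{-j}$.

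This alone does little harm. The regret per episode is of order $m$, and the second route reveals $b^\star$ after about $1/m$ episodes. But now place another transition to $b^\star$ at the end of the corridor, where the agent rarely sees it. The optimal flow through $b^\star$ becomes $2m$, which is enough to block a second corridor of twice the mass.

Start from $m=2^{-J}$ and repeat. Corridor $j$ carries mass about $2^{j-J}$, so $j$ layers hide its exit for about $2^J$ episodes. With $L\approx J^2/2$ layers, a constant fraction of the optimal flow is blocked. TS is unaffected, because it commits to one guess of $b^\star$ and walks through the corridors.

### 3.2 Bayesian Regret Analysis

Our first theorem limits how far such a cascade can go.

**Theorem 1.** *Under Assumption 1, for every $L$ and $N$,*
$$\mathrm{BR}_\phi(\mathrm{alg}_{\Gamma^\star},N)\le 3L^3\,e^{\sqrt{L/2}}\sqrt{C\,\mathcal H(\phi)\,N}.$$

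The proof follows an optimal trajectory of a posterior draw until the first step $\zeta$ at which it separates from the true dynamics. Trajectories that have already separated still contribute to $\mathbb P_{\Gamma^\star}$. At step $l$ they can reduce the agent's chance of following the remaining ones by a factor $e^{-Y_l}$, but only to an extent limited by their own mass. The next inequality bounds the effect of this feedback.

**Lemma 1.** *Let $\zeta\in\{1,\dots,L,\infty\}$ and $Y_1,\dots,Y_L\ge0$ be random variables. Suppose that for each $l$, $Y_l=0$ on $\{\zeta<l\}$ and $\mathbb E[e^{Y_l}-1]\le\mathbb P(\zeta<l)$. Then*
$$\mathbb P(\zeta\le L)\le e^{\sqrt{L/2}}\;\mathbb E\big[\mathbf 1\{\zeta\le L\}\,e^{-(Y_1+\dots+Y_L)/2}\big].$$

The exponent is exact. The matching construction runs many corridors in parallel, with masses taken from the equality cases in the proof of Lemma 1.

**Theorem 2.** *There are absolute constants $L_0$ and $c_0$ such that, for all $L\ge L_0$ and $N\ge e^{\sqrt{2L}}$, some prior $\phi$ with two actions, known rewards, $C\le6$ and $\mathcal H(\phi)\le L\log N$ satisfies*
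$$\mathrm{BR}_\phi(\mathrm{alg}_{\Gamma^\star},N)\ge e^{\sqrt{L/2}-c_0L^{1/4}}\sqrt N.$$

For such $L$ and $N$, the worst-case regret over priors with $C\le6$ and $\mathcal H(\phi)\le L\log N$ thus lies between
$$e^{\sqrt{L/2}-O(L^{1/4})}\sqrt N\qquad\text{and}\qquad e^{\sqrt{L/2}+O(\log L)}\sqrt{N\log N}.$$
The exponential factor multiplies $\sqrt N$, so it is not only a start-up cost.

### 3.3 Insufficiency of $\mathbb P_{\Gamma^\star}$

One might hope to extract a better policy from the same quantity. A *$\mathbb P_{\Gamma^\star}$-oracle algorithm* is given a family of priors but is not told which one generates the model. Before each episode it receives the exact vector $\mathbb P_{\Gamma^\star}$ under the true posterior. It may use all its past observations, randomize, and play history-dependent policies. Exact inference is one such algorithm.

**Theorem 3.** *Let $J\ge1$ and $L\ge J(J+1)/2+2$. There is a family of priors, each uniform on at most $2\cdot16^J$ block MDPs with two actions, known rewards and at most five latent states per layer, with the following property. For every $\mathbb P_{\Gamma^\star}$-oracle algorithm and every $N\le2^J/(8J+20)$, some prior in the family gives $\mathrm{BR}_\phi(\mathrm{alg},N)\ge N/2$.*

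We may take $J=\sqrt{2L}-O(1)$. By Theorems 1 and 3, the number of episodes that the best oracle algorithm needs to reach a small constant average regret lies between $2^{\sqrt{2L}}$ and $e^{\sqrt{2L}}$, up to factors polynomial in $L$, $C$ and $\mathcal H(\phi)$.

### 3.4 Inference over Trajectories

The vector $\mathbb P_{\Gamma^\star}$ lists the one-step marginals of the law $\mathbb E_{M\sim\phi}\mathbb P^{M,\pi^M}$ of the optimal trajectory. Let $\mathrm{alg}_{\mathrm{joint}}$ use this law in full. After the prefix $y=(s_1,a_1,R_1,\dots,s_l)$ of episode $t$, it draws its action from the conditional law, under $\phi^t$, of the next optimal action given that the optimal trajectory begins with $y$. It acts arbitrarily if that event has probability zero.

**Theorem 4.** *Under Assumption 1, $\mathrm{BR}_\phi(\mathrm{alg}_{\mathrm{joint}},N)\le8L^3\sqrt{C\,\mathcal H(\phi)\,N}$.*

This algorithm needs no other access to the prior. Predicting optimal behavior is therefore enough for efficient exploration, provided that the predictions are joint across time.

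## 4 A Variational Bayesian Approach

We now recover efficiency with Markov policies and convex optimization, which are the attractions of the approach in [16].

### 4.1 Optimization Problem

Let $\bar M$ be the mean model, with kernel $\bar P_x=\mathbb E_\phi P^M_x$ and expected rewards $\bar r$. We keep the posterior over optimal policies, but propagate each policy through the mean model:
$$\bar\lambda=\mathbb E_{M\sim\phi}\,\lambda^{\bar M,\pi^M}.\tag{2}$$
This vector always belongs to $\Lambda(\bar M)$. It equals $\mathbb P_{\Gamma^\star}$ when the dynamics are known.

To avoid computing the law of $\pi^M$, we bound $\mathbb E_\phi V^\star$ by a concave function of $\bar\lambda$. With $\mathrm{TV}$ denoting total variation distance, define
$$\sigma(x)^2=\mathbb E_\phi\,\mathrm{TV}(P^M_x,\bar P_x)^2,\qquad \bar c(x)=\mathbb E_\phi\,c^M(x),$$
$$\mathcal V_\phi(\lambda)=\sum_x\lambda(x)\bar r(x)+2L\sum_x\sigma(x)\sqrt{\bar c(x)\lambda(x)}.$$

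**Lemma 2.** *For any beliefs $\phi$,* $\ \mathbb E_\phi V^\star\le\mathcal V_\phi(\bar\lambda)\le\max_{\lambda\in\Lambda(\bar M)}\mathcal V_\phi(\lambda)$.

The maximization is a second-order cone program over occupancy measures. It has no tuning parameter and does not involve the episode number.

### 4.2 Bayesian Regret Analysis

> **Algorithm 1** ($\mathrm{alg}_{\mathrm{var}}$). For episode $t=1,2,\dots$
> 1. Compute $\bar M$, $\sigma$ and $\bar c$ under $\phi^t$.
> 2. Find $\lambda^t\in\arg\max_{\lambda\in\Lambda(\bar M)}\mathcal V_{\phi^t}(\lambda)$.
> 3. Play the policy induced by $\lambda^t$.

**Theorem 5.** *Under Assumption 1, $\mathrm{BR}_\phi(\mathrm{alg}_{\mathrm{var}},N)\le100L^{5/2}\sqrt{C\,\mathcal H(\phi)\,N}$.*

**Corollary 1.** *The same bound holds for TS, and for the algorithm that plays the policy induced by (2) under $\phi^t$.*

In particular, exact inference has polynomial regret in large state spaces when the dynamics are known. The table summarizes the results for unknown dynamics.

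| Policy | Worst-case dependence of regret on $L$ |
|---|---|
| Exact inference with $\mathbb P_{\Gamma^\star}$ | $e^{(1+o(1))\sqrt{L/2}}$ |
| Best $\mathbb P_{\Gamma^\star}$-oracle algorithm | $e^{\Theta(\sqrt L)}$ |
| Inference over trajectories | polynomial |
| TS, the policy induced by (2), Algorithm 1 | polynomial |

### 4.3 Interpretation

The bonus per visit in $\mathcal V_\phi$ is proportional to $\sigma\sqrt{\bar c/\lambda}$. It compares how often a pair is visited with how often it could be visited. The VAPOR bonus $\sigma\sqrt{-2\log\lambda}$ uses the absolute probability, which is tiny for most pairs in a large state space.

The difference matters already for $L=1$. Take $S$ equally likely states. Action $0$ pays $1/2$. Action $1$ pays $1$ in one uniformly chosen state and $0$ elsewhere. Until that state is found, action $1$ at a new state has a Bernoulli posterior with mean at least $1/S\ge\lambda$. The general form of VAPOR [16, Appendix F.5] then values it at $1$ and plays it. Its regret is linear for $N\le S/4$, while Theorem 5 gives $O(\sqrt{N\log S})$.

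## 5 Connections

**Thompson Sampling.** Lemma 8 of [16] identifies $\mathbb P_{\Gamma^\star}$ with the mean occupancy of TS, where each sampled policy is run in its own sampled model. Theorem 2 and Corollary 1 show that this identity does not make the two algorithms interchangeable in the true model. TS is minimax optimal to leading order in tabular MDPs under arbitrary priors [6]. It is also known to be exponentially suboptimal on some structured classes [3]. Our lower bounds are of a different kind, since they hold on classes where TS is efficient.

**Coverability.** That coverable MDPs can be learned with polynomially many episodes is known [17, 1]. Amortila, Foster and Krishnamurthy [1] give efficient model-based algorithms that optimize relative visitation probabilities, building on the decision-estimation framework [5]. Theorem 5 uses related change-of-measure ideas, and its regularizer is a weighted version of the Tsallis entropy applied to occupancy measures in [8]. What it adds is a single variational upper bound on $\mathbb E_\phi V^\star$, of the kind sought in [16], that achieves such a guarantee.

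**Sequence Models and Imitation.** Exact inference is what a memoryless policy learns by maximum likelihood from optimal trajectories of posterior draws. Lee et al. [9] show that a history-conditioned predictor of optimal actions reproduces TS when its query states are sampled independently of the task. Theorem 4 covers the different case in which the states come from the optimal trajectory and so carry information about the task. Ortega et al. [12] describe agents that mistake their own actions for evidence about the environment. The error in Section 3.1 is related, as the agent treats its presence in a state as evidence that the optimal policy goes there.

## 6 Conclusion

With unknown dynamics, $\mathbb P_{\Gamma^\star}$ carries enough information to explore coverable MDPs in time subexponential in the horizon, but not enough to explore them in polynomial time. For the policy it induces, the price is $e^{(1+o(1))\sqrt{L/2}}$. The price disappears if optimality is inferred jointly along the trajectory, or if optimal policies are propagated through the mean model. The second route leads to a concave variational problem with a regret bound for correlated priors on large state spaces. Appendix A discusses limitations.

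# Appendix

## A Limitations

- The lower bounds use purpose-built correlated priors with more states than episodes, and they take effect at long horizons. They contradict no theorem of [16], and they do not rule out bounds polynomial in the number of states.
- We have not optimized the polynomial factors in $L$. For the best oracle algorithm, the constant in the exponent remains open.
- Algorithm 1 needs the posterior expectations $\bar P$, $\sigma^2$ and $\bar c$, and the size of its program grows with the number of states.

## B Proofs

### B.1 Information Inequalities

Let $\mathsf h^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$. Then $\mathsf h$ is a metric, $\mathsf h^2$ is convex in each argument, and $\mathrm{TV}^2\le\mathsf h^2\le\mathrm{KL}$. The information gain of a policy under beliefs $\phi$ is
$$\mathcal I(\pi)=\mathbb E_{M\sim\phi}\,\mathrm{KL}\big(\mathbb P^{M,\pi}\,\big\|\,\mathbb E_{M'\sim\phi}\mathbb P^{M',\pi}\big).$$
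By the chain rule, the expected gains over all episodes sum to at most the prior entropy. Cauchy–Schwarz then gives the reduction of [15]:

> **(IR)** If under every posterior the expected regret of the next episode is at most $\gamma\sqrt{\mathbb E\,\mathcal I(\pi)}$, where the expectation is over any randomness in the choice of $\pi$, then $\mathrm{BR}_\phi\le\gamma\sqrt{\mathcal H(\phi)N}$.

The next lemma is known up to constants [7, 5, 4]. We include a proof.

**Lemma 3.** *For models $M,M'$ and a possibly history-dependent policy $\pi$, let $h_l=\sum_{x\in\mathcal X_l}\lambda^{M,\pi}(x)\,\mathsf h^2(P^M_x,P^{M'}_x)$. Then*
$$\tfrac14\max_lh_l\le\mathsf h^2(\mathbb P^{M,\pi},\mathbb P^{M',\pi})\le10\sum_lh_l.$$

*Proof.* Let $\mu,\mu'$ be the laws of $x_l$ in the two models. By the triangle inequality,
$$\sqrt{h_l}=\mathsf h(\mu\otimes P^M,\mu\otimes P^{M'})\le\mathsf h(\mu\otimes P^M,\mu'\otimes P^{M'})+\mathsf h(\mu',\mu).$$
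Data processing bounds each term by the distance between the trajectory laws. This proves the first inequality.

For the second, let $p(y),p'(y)$ be the probabilities of a prefix $y$ ending in a state. Stop at the first prefix with $p'>4p$, or at the end of the episode. Let $H_0$ be the squared distance between the two stopped laws.

Recall that $\mathsf h^2=2-2\sum\sqrt{pp'}$. Extending an unstopped prefix $y$ that ends in $s$ increases the squared distance by $\sqrt{p(y)p'(y)}\sum_a\pi(a\mid y)\,\mathsf h^2(P^M_{s,a},P^{M'}_{s,a})$. Since $\sqrt{pp'}\le2p$ on such prefixes, $H_0\le2\sum_lh_l$.

On a prefix stopped early, $\sqrt{pp'}\le p'/2\le2(\sqrt{p'}-\sqrt p)^2$. Completing all such prefixes therefore adds at most $4H_0$. ∎

Let $M,M'$ be independent draws from $\phi$. The mean of $\mathsf h^2(\mathbb P^{M,\pi},\mathbb P^{M',\pi})$ is twice the variance of the random vector $\sqrt{\mathbb P^{M,\pi}}$. It is thus at most twice the mean squared distance to the mixture law, and hence at most $2\mathcal I(\pi)$. Lemma 3 gives, for each $l$,
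$$\mathbb E_{M,M'}\sum_{x\in\mathcal X_l}\lambda^{M',\pi}(x)\,\mathsf h^2(P^M_x,P^{M'}_x)\le8\,\mathcal I(\pi).\tag{3}$$

### B.2 Proof of Lemma 1

Let $\epsilon_l=\mathbb P(\zeta<l)$ and $\epsilon=\epsilon_{L+1}$, and assume $\epsilon>0$. Take an independent uniform variable $U$ on $(0,1)$, and set $Z=\epsilon_\zeta+U(\epsilon_{\zeta+1}-\epsilon_\zeta)$ on $\{\zeta\le L\}$. Restricted to this event, the law of $Z$ is Lebesgue measure on $(0,\epsilon)$. Moreover $Z\ge\epsilon_l$ when $l\le\zeta\le L$.

We first show that for each $l$,
$$\mathbb E\big[\mathbf 1\{\zeta\le L\}\,Y_l/Z\big]\le1/2.\tag{4}$$
Write $\alpha=\epsilon_l$. If $\alpha=0$, then $Y_l=0$ almost surely. Otherwise, maximizing over $y\ge0$ shows that for $z\ge\alpha$,
$$\frac yz\le\frac{e^y-1}{e\alpha}+\psi(z),\qquad\psi(z)=\Big(\frac1z\log\frac{e\alpha}z-\frac1z+\frac1{e\alpha}\Big)\mathbf 1\{z\le e\alpha\}\ge0.$$
Apply this to $(Y_l,Z)$ on $\{l\le\zeta\le L\}$. By hypothesis, the first term contributes at most $1/e$. The second contributes at most $\int_\alpha^{e\alpha}\psi=1/2-1/e$. This proves (4).

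Now let $Y=\sum_lY_l$, $u=\sqrt{L/2}$ and $z_0=\epsilon e^{-u}$. The tangent lines of the exponential give
$$e^{-Y/2}\ge\begin{cases}\dfrac{z_0}Z\Big(1+\log\dfrac Z{z_0}\Big)-\dfrac{z_0Y}{2Z},&Z\ge z_0,\\[3mm]1-\dfrac{z_0Y}{2Z},&Z<z_0.\end{cases}$$
Integrating over $\{\zeta\le L\}$ and using (4),
$$\mathbb E\big[\mathbf 1\{\zeta\le L\}e^{-Y/2}\big]\ge z_0\Big(1+u+\frac{u^2}2\Big)-\frac{z_0L}4=(1+u)\,\epsilon e^{-u}\ge\epsilon e^{-u}.\qquad∎$$

### B.3 Proof of Theorem 1

Fix a posterior, which we also call $\phi$. Write $q=\mathbb P_{\Gamma^\star}$ and let $\pi$ be the policy it induces. Fix a model $M'$ in the support, playing the role of the truth, and set
$$d=\lambda^{M',\pi},\qquad\Delta^M(x)=\mathrm{TV}(P^M_x,P^{M'}_x).$$

**Step 1: coupling.** Draw $M\sim\phi$ and roll out $\pi^M$ in $M$. Accept each outcome $o$ at a pair $x$ with probability $\min\{1,P^{M'}_x(o)/P^M_x(o)\}$. Let $\zeta$ be the first step with a rejection, or $\infty$ if there is none. Put $\epsilon_l=\mathbb P(\zeta<l)$ and $\epsilon=\mathbb P(\zeta\le L)$. For $x\in\mathcal X_l$, define
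$$g^M(x)=\mathbb P(\zeta\ge l,\,x_l=x\mid M),\qquad g(x)=\mathbb E_M\,g^M(x),$$
$$G(x,o)=\mathbb P(\zeta>l,\,x_l=x,\,o_l=o),\qquad\kappa(x)=\mathbb P(\zeta=l,\,x_l=x).$$
Given $M$ and $x$, the outcome $o$ occurs and is accepted with probability $\min\{P^M_x(o),P^{M'}_x(o)\}$. Hence
$$g\le q,\qquad G(x,o)\le g(x)P^{M'}_x(o),\qquad g^M\le\lambda^{M',\pi^M}\le c^{M'},\qquad\kappa=\mathbb E_M[g^M\Delta^M].\tag{5}$$

This rollout is not Markov once $M$ is averaged out, so we introduce a killed Markov chain with the same flows. It starts from $\rho$ and chooses $a$ at $s$ with probability $g(s,a)/g(s)$. At $x$, it produces $o$ with probability $G(x,o)/g(x)$ and is killed with probability $\kappa(x)/g(x)$. By induction on $l$, it has the same $g$, $G$ and $\kappa$. We write $\tilde{\mathbb E}$ for its expectation and keep $\zeta$ for its killing time.

Set $Y_l=\log(q(s_l)/g(s_l))$ on $\{\zeta\ge l\}$ and $Y_l=0$ otherwise. Let $W_l=e^{-(Y_1+\dots+Y_l)}$, with $W_0=1$. Then $Y_l\ge0$ and
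$$\tilde{\mathbb E}[e^{Y_l}-1]\le\sum_{s\in\mathcal S_l}\big(q(s)-g(s)\big)=\epsilon_l.\tag{6}$$

We claim that for $x\in\mathcal X_l$,
$$d(x)\ge\tilde{\mathbb E}\big[W_l\,\mathbf 1\{\zeta\ge l,\,x_l=x\}\big].\tag{7}$$
To see this, compare the agent in $M'$ with the chain along any path of the chain. The action probabilities satisfy
$$\pi(a\mid s)=\frac{q(s,a)}{q(s)}\ge\frac{g(s)}{q(s)}\cdot\frac{g(s,a)}{g(s)},$$
and the outcome probabilities satisfy $P^{M'}_x(o)\ge G(x,o)/g(x)$. So each path up to $x_l$, or up to $o_l$, is at least $W_l$ times as likely for the agent as for the chain. Summing over paths gives (7).

**Step 2: the regret is controlled by $\epsilon$.** The same comparison of paths gives
$$V^{M'}(\pi)\ge\sum_l\tilde{\mathbb E}\big[W_lR_l\mathbf 1\{\zeta>l\}\big]\ge\sum_{x,o}G(x,o)R(o)-\sum_l\tilde{\mathbb E}[1-W_l].$$
By (6) and $\epsilon_1=0$, we have $\tilde{\mathbb E}[1-W_l]\le\sum_{j\le l}\tilde{\mathbb E}Y_j\le(l-1)\epsilon$. Also $\mathbb E_\phi V^\star\le\sum_{x,o}G(x,o)R(o)+L\epsilon$. Therefore
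$$\mathbb E_\phi V^\star-V^{M'}(\pi)\le L^2\epsilon.\tag{8}$$

**Step 3: $\epsilon$ is controlled by the information gain.** Let $D_l=\mathbb E_M\sum_{x\in\mathcal X_l}d(x)\Delta^M(x)^2$. Given that the chain is alive at $x_l$, killing at step $l$ is independent of $W_l$. Jensen's inequality, (7) and (5) yield
$$\tilde{\mathbb E}\big[\mathbf 1\{\zeta=l\}\sqrt{W_l}\big]\le\sum_{x}\kappa(x)\sqrt{\frac{d(x)}{g(x)}}=\mathbb E_M\sum_{x}\frac{g^M(x)}{\sqrt{g(x)}}\,\sqrt{d(x)}\,\Delta^M(x)\le\sqrt{CD_l}.$$
The sums run over $x\in\mathcal X_l$ with $g(x)>0$. The last step is Cauchy–Schwarz with $\mathbb E_M[g^M(x)^2]\le c^{M'}(x)g(x)$.

By (6), Lemma 1 applies to the chain and gives $\epsilon\le e^{\sqrt{L/2}}\sum_l\sqrt{CD_l}$. Now average over $M'\sim\phi$. By (8), Jensen's inequality and (3), the expected regret of the episode is at most $L^3e^{\sqrt{L/2}}\sqrt{8C\,\mathcal I(\pi)}$. The theorem follows from (IR). ∎

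### B.4 Proof of Theorem 2

**Parameters.** Let $n=\lceil L^{1/4}\rceil$, and let $J$ be the largest integer with
$$J+\frac{2J(J+1)}{n(n-1)}\le L-2.$$
Then $u=J/n$ satisfies $u\le\sqrt{L/2}$, so $J=O(L^{3/4})$. Maximality gives $2(J+2)^2/(n-1)^2\ge L-O(L^{3/4})$, and hence $u\ge\sqrt{L/2}-O(L^{1/4})$.

For $0\le i\le J$, put
$$z_i=\frac{e^{i/n}}{20(J+1)\sqrt N},\qquad\kappa_0=z_0,\quad\kappa_i=z_i-z_{i-1}\ \ (i\ge1),\qquad K_i=\Big\lfloor\frac1{(J+1)\kappa_i}\Big\rfloor.$$
Since $N\ge e^{2u}$, we have $(J+1)\kappa_i\le1/20$. So $1/K_i\le2(J+1)\kappa_i$, and also $\sum_iK_i\kappa_i\le1$.

For $0\le j<i\le J$, put
$$T_j=\Big\lceil\frac{4(j+1)}{n(n-1)}\Big\rceil,\qquad r_{ij}=\Big(1-\frac{i-j}n\Big)_+.$$
By the choice of $J$, $\sum_{j<J}T_j\le L-2$. For each $j<J$,
$$\sum_{i>j}\kappa_i(e^{r_{ij}}-1)\le z_j(1-e^{-1/n})\sum_{k=1}^n(e-e^{k/n})=z_j\big(en(1-e^{-1/n})-(e-1)\big)\le z_j.$$
We may therefore fix numbers $\alpha_{ij}\ge\kappa_i(e^{r_{ij}}-1)$ with $\sum_{i>j}\alpha_{ij}=z_j$.

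**The prior.** Let $B=8N^2+1$. A model is determined by a *label* $b^\star\in[B]$ and a *key* $k_i^\star\in[K_i]$ for each *track* $i=0,\dots,J$. These are independent and uniform. Every layer after the first has a sink, which leads to the next sink. Starting at layer 2, the layers are grouped into consecutive *phases* $j=0,\dots,J-1$ of lengths $T_j$. Rewards are zero unless stated otherwise.

- **Layer 1.** Each state $(i,k)$, $k\in[K_i]$, has initial probability $\kappa_i$. A spare state takes the remaining mass. Action $0$ pays $1/2$ and leads to the sink. Action $1$ at the spare state leads to the sink. At $(i,k)$ with $i\ge1$, it leads to $(i,k,b)$ with $b$ uniform on $[B]\setminus\{b^\star\}$. At $(0,k)$, it is the *gate* of track $0$.
- **Phase $j$.** The states other than the sink are the triples $(i,k,b)$ with $i>j$. If $b\ne b^\star$, action $1$ leads to the sink and action $0$ keeps the triple. The exception is track $j+1$ in the last layer of the phase, where action $0$ is the gate of that track. If $b=b^\star$, action $0$ leads to the sink and action $1$ triggers a *jump*.
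- **Gates.** The gate of track $i$ triggers a jump if $k=k^\star_i$, in which case we say it is *passed*. Otherwise it leads to the sink.
- **Jumps.** A jump into a layer of phase $j$ lands on $(i,k^\star_i,b^\star)$ with probability $\alpha_{ij}/z_j$, for $i>j$. A jump out of the last phase lands on a goal, which pays $1$ and leads to the sink.

In any layer, a triple with $b\ne b^\star$ is reached with probability at most $\kappa_i/(B-1)$, and these bounds sum to at most $1$. Triples with label $b^\star$ are reached only by a jump, so they contribute at most $1$. So does the sink. With two actions, $C\le6$. Since $\kappa_i\ge z_0/n$, we have $K_i\le20n\sqrt N$. Thus $\mathcal H(\phi)=O(L^{3/4}\log N)$, which is at most $L\log N$ for large $L$.

The optimal policy plays action $1$ in layer 1 exactly at the states $(i,k_i^\star)$. It then plays action $0$ until its gate, and action $1$ until the goal. These choices are uniquely optimal, and $V^\star=(1+z_J)/2$. In each layer of phase $j$, it has already passed a gate with probability $z_j$. It therefore occupies $(i,k^\star_i,b^\star)$ with probability $\alpha_{ij}$.

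**The behavior of exact inference.** Call a history *calm* if no gate has been passed, no label has been drawn in two episodes, and at most $K_i/2$ keys have been tried at the gate of each track $i$. Such a history only rules out the labels seen and the keys tried. The posterior is therefore uniform on $\mathcal B\times\prod_i\mathcal K_i$, where $\mathcal B$ is the set of unseen labels and $\mathcal K_i$ is the set of untried keys.

At $(i,k)$, the agent plays action $1$ with probability $1/|\mathcal K_i|$ if $k\in\mathcal K_i$, and never otherwise. Consider a state $s=(i,k,b)$ of phase $j$ with $k\in\mathcal K_i$ and $b\in\mathcal B$. There,
$$\mathbb P_{\Gamma^\star}(s,0)=\frac{\kappa_i}{|\mathcal K_i|}\cdot\frac{1-1/|\mathcal B|}{B-1}\le\frac{\kappa_i}{|\mathcal K_i||\mathcal B|},\qquad\mathbb P_{\Gamma^\star}(s,1)=\frac{\alpha_{ij}}{|\mathcal K_i||\mathcal B|}.$$
So the agent plays action $0$ with probability at most $\kappa_i/(\kappa_i+\alpha_{ij})\le e^{-r_{ij}}$. After entering track $i$ with an unseen label, it tries the gate with probability at most
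$$w_i=\exp\Big(-\sum_{j<i}T_jr_{ij}\Big),\qquad w_0=1.$$
For $i\ge n$, the sum in the exponent is at least $T_{i-n}(n-1)/2\ge2i/n-2$. For $i<n$, we have $z_i\le ez_0$. In both cases $\kappa_i^2w_i\le z_i^2w_i\le e^2z_0^2$. Hence
$$\beta:=\sum_i\frac{\kappa_iw_i}{K_i}\le2(J+1)^2e^2z_0^2\le\frac1{25N}.$$

**The history stays calm.** Consider an episode that starts from a calm history.

- It draws an old label with probability at most $N/(B-1)=1/(8N)$.
- It tries gate $i$ without drawing an old label with probability at most $\kappa_iw_i$.
- It passes gate $i$ without drawing an old label with probability at most $\kappa_iw_i/|\mathcal K_i|\le2\kappa_iw_i/K_i$.

By Markov's inequality, the number of such tries of gate $i$ in $N$ episodes exceeds $K_i/2$ with probability at most $2N\kappa_iw_i/K_i$. The history therefore ceases to be calm within $N$ episodes with probability at most $1/8+4N\beta<1/3$.

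**Regret.** The regret of each episode is nonnegative. The return is at most $1/2$ if no gate is passed, and at most $1$ otherwise. Passing a gate ends the calm period, so this happens in at most one episode that starts calm, and with probability below $1/3$. Thus
$$\mathrm{BR}_\phi(\mathrm{alg}_{\Gamma^\star},N)\ge\frac23\cdot\frac{Nz_J}2-\frac16=\frac{e^u\sqrt N}{60(J+1)}-\frac16\ge e^{\sqrt{L/2}-O(L^{1/4})}\sqrt N.\qquad∎$$

### B.5 Proof of Theorem 3

**Parameters.** Let $D=J(J+1)/2$ and $\eta=4^{-J}/2$, so that $2\eta D\le1/4$. Let $B=1+(1-\eta)/(2\eta^2)$, which is an integer at most $2\cdot16^J$. For $b^\star\in[B]$, let $E_{b^\star}$ be the distribution on $[B]$ with mass $\eta$ at $b^\star$ and mass $2\eta^2$ at every other label.

Define a probability vector $(\kappa_0,\dots,\kappa_J)$ by
$$\kappa_0=(1-2\eta)\kappa_1,\qquad(1-2\eta)\kappa_{j+1}=2(1-\eta)^{j+1}\kappa_j\quad(1\le j<J).\tag{9}$$
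For $j\ge1$ we have $1\ge\kappa_J\ge2^{J-j}(1-\eta)^D\kappa_j$. Hence $\kappa_j\le2^{j+1-J}$ and $\kappa_0\le4\cdot2^{-J}$.

**The priors.** Group layers $2,\dots,D+1$ into consecutive *stages* of lengths $1,\dots,J$. Each of these layers has a waiting state, a sink and $B$ labelled states. Layer $D+2$ has a goal and a sink, and later layers have only a sink. The goal pays $1$, all other rewards are zero, and sinks lead to sinks.

The family is indexed by a function $\omega$ that assigns an action $\omega(s)\in\{0,1\}$ to each labelled state $s$. Under the prior $\phi_\omega$, the label $b^\star$ is uniform on $[B]$ and determines the following dynamics.

With probability $\kappa_0$, the episode starts in a seed state, which leads to label $b^\star$. Otherwise it starts in a waiting state. With overall probability $\kappa_j$, it waits until stage $j$ and enters its first layer at a label drawn from $E_{b^\star}$. These moves do not depend on the action.

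A labelled state $s$ follows one of two rules.

- **Ordinary rule.** Action $1-\omega(s)$ leads to the sink. Action $\omega(s)$ leads to a label drawn from $E_{b^\star}$, or to label $b^\star$ if $s$ is in the last layer of its stage.
- **Special rule.** Action $\omega(s)$ leads to the sink. Action $1-\omega(s)$ leads to label $b^\star$.

From layer $D+1$, a move to a label is replaced by a move to the goal. Labels other than $b^\star$ always follow the ordinary rule. Label $b^\star$ follows it with probability $2\eta$, and follows the special rule otherwise.

This is a block MDP. Its latent states in a stage are the waiting state, the sink, the label $b^\star$, and the two classes of remaining labels given by the value of $\omega$.

**The oracle's first answer does not depend on $\omega$.** Consider the policy that plays $1-\omega(s)$ at label $b^\star$ and $\omega(s)$ at other labels. From any non-sink state before the goal, it reaches the goal with probability at least $(1-2\eta)^D\ge3/4$. The other action at a labelled state has value at most $2\eta\le1/4$. So this policy is uniquely optimal at labelled states, and $V^\star\ge3/4$.

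Under this policy, let $u_l$ be the probability of entering layer $l$ through a draw from $E_{b^\star}$. Let $v_l$ be the probability of being sent directly to $b^\star$. We claim that $v_l=(1-2\eta)u_l$. This holds for $l=2$ by (9).

If it holds at $l$, then label $b^\star$ has mass $m_l=(1-\eta)u_l$, and the other labels together have the same mass. Within a stage, $u_{l+1}=m_l$ and $v_{l+1}=(1-2\eta)m_l$. At the end of stage $j<J$, we have $m_l=(1-\eta)^j\kappa_j$, $v_{l+1}=2(1-\eta)m_l$ and $u_{l+1}=\kappa_{j+1}$. By (9), the claim holds at $l+1$ in both cases.

Averaging over $b^\star$ gives $\mathbb P_{\Gamma^\star}(s,0)=\mathbb P_{\Gamma^\star}(s,1)=m_l/B$ at every labelled state of layer $l$. At the other states the two actions are identical, ties are broken by a fixed rule, and the masses do not involve $\omega$.

**Most episodes leave the posterior unchanged.** Call an episode *plain* if it visits neither label $b^\star$ nor the goal. Such an episode enters some stage $j$ from the waiting state and visits $k\le j$ labelled states. It plays $\omega$ at the first $k-1$ of them, plays $1-\omega$ at the last, and falls to the sink.

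Under any candidate value $b$ of $b^\star$, this trajectory requires the ordinary rule at each labelled state. A label other than $b$ contributes a factor $2\eta^2$ to the likelihood. The label $b$ contributes $\eta\cdot2\eta$, which is the same. So while all episodes are plain, the posterior equals the prior, and the oracle repeats its first answer.

**Regret.** Draw the values $\omega(s)$ independently and uniformly. Call an episode *quiet* if it is plain and visits no labelled state seen before. Until quietness first fails, everything the algorithm has seen depends on $\omega$ only at states already visited. At a new state, its action therefore equals $\omega(s)$ with conditional probability $1/2$.

Quietness can first fail in only three ways:

- The episode starts at the seed.
- One of at most $J$ draws from $E_{b^\star}$ gives $b^\star$ or an old state.
- The episode enters stage $j$ and matches $\omega$ at $j$ new states in a row.

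Given that all earlier episodes were quiet, the probability of failure is thus at most
$$\kappa_0+J(\eta+2N\eta^2)+\sum_{j=1}^J\kappa_j2^{-j}\le(4+1+2J)\,2^{-J}.$$
For $N\le2^J/(8J+20)$, all $N$ episodes are quiet with probability at least $3/4$. The expected total reward is then at most $N/4$, whereas the optimal policy earns at least $3N/4$. So the Bayes regret averaged over $\omega$ is at least $N/2$, and some $\phi_\omega$ attains this bound. ∎

### B.6 Proof of Theorem 4

Let $\pi$ be the policy of $\mathrm{alg}_{\mathrm{joint}}$. Fix $M'$, and define $d$, $\Delta^M$, $D_l$, the coupled rollout, $\zeta$ and $\epsilon$ as in B.3. Expectations below refer to that rollout, including the draw of $M$.

Define $q$, $g$, $G$ and $\kappa$ with prefixes $y$ in place of states. Then $\pi(a\mid y)=q(y,a)/q(y)$. Steps 1 and 2 of B.3 do not use coverability. Applying them to the MDP whose states are prefixes shows that (8) still holds.

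Let $\pi^g(a\mid y)=g(y,a)/g(y)$, the law of the rollout's next action given its prefix and no rejection so far. On $\{\zeta\ge l\}$, define
$$X_l=\prod_{j\le l}\frac{\pi(a_j\mid y_j)}{\pi^g(a_j\mid y_j)},$$
and let $X=X_{\zeta\wedge L}$. The stopped process is a positive supermartingale started at $1$, so $\mathbb EX\le1$. Comparing paths as in the proof of (7) gives
$$d(x)\ge\mathbb E\big[X_l\,\mathbf 1\{\zeta\ge l,\,x_l=x\}\big].\tag{10}$$

We next show that $\mathbb E\log(1/X)\le\epsilon$. Summing over prefixes that end in layer $l$, let
$$\Phi_l=\sum_yg(y)\log\frac{q(y)}{g(y)},\qquad\Phi_l^+=\sum_{y,a}g(y,a)\log\frac{q(y,a)}{g(y,a)}.$$
Then $\Phi_1=0$, $\Phi_L^+\ge0$ and $\mathbb E\log(1/X)=\sum_l(\Phi_l-\Phi_l^+)$. Apply the log-sum inequality to the outcomes that follow each $(y,a)$. With $g,q,\kappa$ evaluated at $(y,a)$, this gives
$$\Phi_{l+1}\le\sum_{y,a}(g-\kappa)\log\frac q{g-\kappa}\le\Phi_l^++\sum_{y,a}\kappa=\Phi_l^++\mathbb P(\zeta=l).$$
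The second inequality uses $q\ge g$ and $(g-\kappa)\log\frac g{g-\kappa}\le\kappa$. Telescoping proves the claim.

Since $X-1-\log X\ge0$,
$$\mathbb E\big[\mathbf 1\{\zeta\le L\}\log(1/X)\big]\le\mathbb E[X-1-\log X]+\epsilon\le2\epsilon.$$
Jensen's inequality conditional on $\{\zeta\le L\}$ now gives $\epsilon\le e\,\mathbb E[\mathbf 1\{\zeta\le L\}\sqrt X]$.

Rejection at step $l$ has conditional probability $\Delta^M(x_l)$. By Cauchy–Schwarz,
$$\Big(\mathbb E\big[\mathbf 1\{\zeta=l\}\sqrt{X_l}\big]\Big)^2\le\mathbb E\Big[\mathbf 1\{\zeta\ge l\}X_l\frac{c^{M'}(x_l)}{d(x_l)}\Big]\;\mathbb E\Big[\mathbf 1\{\zeta\ge l\}\Delta^M(x_l)^2\frac{d(x_l)}{c^{M'}(x_l)}\Big]\le CD_l.$$
The first factor is bounded using (10), and the second using $g^M(x)\le c^{M'}(x)$. Hence $\epsilon\le e\sum_l\sqrt{CD_l}$. We conclude as in B.3, with $e\sqrt8\le8$. ∎

### B.7 Proof of Lemma 2

Draw $M$ and $M'$ independently from $\phi$. Roll out $\pi^M$ in $\bar M$, and accept each outcome $o$ at $x$ with probability $\min\{\bar P_x(o),P^M_x(o),P^{M'}_x(o)\}/\bar P_x(o)$.

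Let $f(x)$ be the probability, given $M$ and $M'$, of reaching $x$ with no rejection. The measure of accepted paths is dominated by the law of $\pi^M$ in each of the three models. In particular,
$$f(x)\le\min\big\{\lambda^{\bar M,\pi^M}(x),\,c^{M'}(x)\big\}.$$
By independence, $\mathbb E f(x)^2\le\bar\lambda(x)\bar c(x)$.

The rejection probability at $x$ is at most $\mathrm{TV}(P^M_x,\bar P_x)+\mathrm{TV}(P^{M'}_x,\bar P_x)$. Fully accepted trajectories are common to $M$ and $\bar M$, and returns lie in $[0,L]$. Therefore
$$V^M(\pi^M)-V^{\bar M}(\pi^M)\le L\sum_xf(x)\big(\mathrm{TV}(P^M_x,\bar P_x)+\mathrm{TV}(P^{M'}_x,\bar P_x)\big).$$
Take expectations and apply Cauchy–Schwarz to each term. Since $\mathbb EV^{\bar M}(\pi^M)=\sum_x\bar\lambda(x)\bar r(x)$, this gives $\mathbb E_\phi V^\star\le\mathcal V_\phi(\bar\lambda)$. The second inequality holds because $\Lambda(\bar M)$ is convex and so contains $\bar\lambda$. ∎

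### B.8 Proof of Theorem 5 and Corollary 1

Fix a posterior $\phi$. Let $\pi$ be a possibly random Markov policy, chosen independently of the true model. Suppose that $\lambda=\mathbb E\,\lambda^{\bar M,\pi}$ satisfies
$$\mathbb E_\phi V^\star\le\mathcal V_\phi(\lambda).$$
By Lemma 2, this condition holds for Algorithm 1. It also holds for TS and for the policy induced by (2), since both have $\lambda=\bar\lambda$.

Let $U=\sum_x\lambda(x)\,\mathbb E_\phi\mathsf h^2(P^M_x,\bar P_x)$. We have $\sum_x\bar c(x)\le LC$ and $\sum_x\lambda(x)\sigma(x)^2\le U$. Cauchy–Schwarz and the upper bound in Lemma 3 give, respectively,
$$\mathbb E_\phi V^\star-\mathbb EV^{\bar M}(\pi)\le2L\sqrt{LCU},\qquad\mathbb E\big[V^{\bar M}(\pi)-V^M(\pi)\big]\le L\sqrt{10U}.$$

To bound $U$, apply the lower bound in Lemma 3 with occupancies in $\bar M$, and then the upper bound with occupancies in $M'\sim\phi$:
$$U\le4L\,\mathbb E\,\mathsf h^2(\mathbb P^{\bar M,\pi},\mathbb P^{M',\pi})\le40L\,\mathbb E\sum_x\lambda^{M',\pi}(x)\,\mathsf h^2(P^{M'}_x,\bar P_x)\le320L^2\,\mathbb E\,\mathcal I(\pi).$$
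The last step uses $\mathsf h^2(P^{M'}_x,\bar P_x)\le\mathbb E_M\mathsf h^2(P^{M'}_x,P^M_x)$ and (3).

Since $C\ge1$, the expected regret of the episode is at most
$$(2+\sqrt{10})\sqrt{320}\;L^{5/2}\sqrt{C\,\mathbb E\,\mathcal I(\pi)}\le100L^{5/2}\sqrt{C\,\mathbb E\,\mathcal I(\pi)}.$$
Both results follow from (IR). ∎
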